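# Precoding for a Fixed Constellation under Worst-Case Discrete Interference

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $M$-point real constellation is used over an AWGN channel with noise variance $\sigma^2$ and additive i.i.d. discrete interference known causally at the transmitter. Farmanbar and Khandani showed that, without noise, an equally spaced constellation has capacity $\log M$ for every interference. We study how far this extends to other constellations and to positive noise. The *loss* is $\log M$ minus the infimum of the capacity over all finite-valued interferences. For prime $M$, the loss is determined for every constellation and every $\sigma>0$, up to factors depending only on $M$, and modulo precoding achieves this order. For prime $M$ and almost every constellation, the loss is $\sigma^{1/(M-1)+o(1)}$ as $\sigma\to0$. For every composite $M$ and almost every constellation, a precoder with two moduli attains a strictly larger exponent. For $M=4$ its exponent, $2/5$, is optimal. For all $M\ge3$ and almost every constellation, the exponent is $O((\log M)^2/M)$.

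**Index Terms**

Causal side information, interference, channel capacity, precoding, translational tiling, Diophantine approximation.

## I. Introduction

Shannon [1] found the capacity of a channel whose state is known causally at the transmitter. For the power-constrained Gaussian channel, Costa [2] showed that Gaussian interference known non-causally costs nothing. With causal knowledge, Erez, Shamai and Zamir [3] reduced the worst-case capacity to an entropy minimization and showed that modulo precoding is asymptotically optimal at high SNR. These results on the Gaussian channel allow a continuum of inputs.

Farmanbar and Khandani [4] considered a fixed constellation of $M$ points and discrete interference. Their Theorem 2 states that if the constellation is an arithmetic progression and there is no noise, then the capacity is $\log M$ for every interference. They also observed that the conclusion fails for $\{0,1,2,4\}$.

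The noise-free question is one of tiling. A one-shot code that works for every interference is obtained by coloring the outputs so that each translate of the constellation receives $M$ different colors out of $M$. Such a coloring exists exactly when the constellation tiles by translation [5, Theorem 14]. Exact tilings obey the dilation lemma of Tijdeman [6] and Szegedy [7], which was developed further in [8], [9]. Szegedy also showed that tiles of prime size or of size four admit periodic tilings. Closest to our work, Grebík, Greenfeld, Rozhoň and Tao [10] proved a dilation lemma for measurable tilings, and showed that the shifts in an exact measurable tiling of the circle have rational differences.

These results concern exact tilings and do not measure the effect of noise. Almost every real constellation tiles, so the noise-free channel does not distinguish it from an arithmetic progression. Arithmetic structure is known to affect capacity in other interference problems [11], [12]. However, we know of no earlier determination of the rate at which the worst-case loss of a fixed constellation vanishes with the noise.

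In this paper, we bound that loss from both sides. For prime $M$, it is within constant factors of a quantity that measures how nearly the constellation becomes equally spaced modulo some period. Two cases result. Affine images of complete residue systems modulo $M$ lose $\Theta(\sigma)$. Every other constellation loses at least a constant times $\sqrt\sigma$ along a sequence $\sigma\to0$.

For almost every constellation, we show that the loss is $\sigma^{1/(M-1)+o(1)}$ *if and only if $M$ is prime*. The exact exponents for $M=2,3,4,5$ are $1,\frac12,\frac25,\frac14$. For composite $M\ge6$, our upper and lower bounds on the exponent differ by a factor $O((\log M)^2)$.

Section II defines the loss, and section III analyzes modulo precoding. Section IV converts a good precoder into an approximate tiling. Sections V and VI treat prime and composite $M$, and section VII concludes. Auxiliary estimates are proved in two appendices.

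## II. The Channel Model

The channel is

$$Y=X+S+N. \tag{1}$$

The input takes values in $\mathcal X=\{x_1,\dots,x_M\}\subset\mathbb R$, a set of $M\ge2$ points with diameter $d$. The interference $S$ is i.i.d., takes finitely many values, and is known causally at the encoder. The noise $N$ is independent, Gaussian, with zero mean and variance $\sigma^2>0$.

A *strategy* is a map from the interference alphabet to $\mathcal X$. By [1], the capacity is $C=\max I(T;Y)$, where $T$ is a random strategy independent of $S$ and $X=T(S)$. Since $C\le\log M$, we define the loss as

$$\mathcal L=\mathcal L(\mathcal X,\sigma)=\log M-\inf_S C. \tag{2}$$

The infimum is over all finitely supported interference distributions. In particular, the interference may depend on $\sigma$, and the code may depend on the interference distribution.

Logarithms are natural. We write $e(\theta)=e^{2\pi i\theta}$, $\{\theta\}$ for the fractional part, and $\|\theta\|$ for the distance to the nearest integer. "Almost every constellation" refers to Lebesgue measure on $\mathbf x=(x_1,\dots,x_M)\in\mathbb R^M$. Terms $o(1)$ refer to $\sigma\to0$ with $\mathcal X$ fixed.

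For comparison, consider the noise-free channel, and suppose that the differences $x_i-x_1$, $i\ge2$, are rationally independent. The assignment $x_i-x_1\mapsto i-1$ extends to a homomorphism from the group they generate to $\mathbb Z_M$. Copying it to each coset colors $\mathbb R$ so that every translate of $\mathcal X$ receives all $M$ colors (cf. [5, Theorem 23]). The encoder can then choose the color of the output. Thus almost every constellation has no loss when there is no noise.

## III. Modulo Precoding

For real $\xi$, the points $\xi x_1,\dots,\xi x_M$ cut the circle $\mathbb R/\mathbb Z$ into $M$ gaps, some possibly of length zero. Let $g(\xi)\ge1/M$ be the largest gap. The function $g$ is even and continuous, and $g(\xi)\ge1-|\xi|d$. We use the following facts repeatedly.

- If $g(\xi)\le1/M+\delta$, then every gap is within $M\delta$ of $1/M$. If also $\delta\le1/4$, then $|\xi|\ge1/(4d)$.
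- If the points are within $\delta$ of distinct vertices of a regular $M$-gon, then $g(\xi)\le1/M+2\delta$.

Define

$$\rho=\rho(\mathcal X,\sigma)=\inf_{\xi>0}\Big(g(\xi)-\frac1M+\sigma\xi\Big). \tag{3}$$

The first fact, and the limit $\xi\to0$, give

$$\min\Big(\frac14,\frac{\sigma}{4d}\Big)\le\rho\le1. \tag{4}$$

The next theorem adapts modulo precoding [3], with modulus $1/\xi$, to a fixed constellation.

*Theorem 1:* For every constellation, every interference and every $\xi>0$,

$$C\ge-\log\big(g(\xi)+\sqrt{2\pi e}\,\sigma\xi\big). \tag{5}$$

Consequently, $\mathcal L\le5M\rho$.

*Proof:* Let $\Phi$ be uniform on $\mathbb R/\mathbb Z$ and independent of $S$. Send the point $X\in\mathcal X$ that minimizes $U=\{\xi(X+S)-\Phi\}$. Each value of $\Phi$ defines a strategy. We have $0\le U\le g(\xi)$ and $\xi Y-\Phi\equiv U+\xi N \pmod 1$. Neither conditioning nor reduction modulo one increases differential entropy, so

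$$C\ge I(\Phi;Y)=-h(\Phi|Y)\ge-h(\{\xi Y-\Phi\})\ge-h(U+\xi N).$$

Lemma 5 in Appendix I gives (5). The bound on $\mathcal L$ follows from $\log z\le z-1$ and $\sqrt{2\pi e}<5$. ■

*Lemma 1:* For every $M\ge2$ and almost every constellation, $\rho=\sigma^{1/(M-1)+o(1)}$.

*Proof:* Fix $0<\eta<1$ and put $\delta=\sigma^{1/(M-1+\eta)}$. Apply Lemma 6(b) in Appendix II to the differences $x_{i+1}-x_1$, with targets $i/M$ and all weights equal to one. It gives $\xi$ with $|\xi|=O(\delta^{2-M-\eta})$ and $g(\xi)\le1/M+2\delta$. Hence $\rho=O(\delta)$.

For the lower bound, let $\delta_m=2^{-m}$. Let $G_m\subset(\mathbb R/\mathbb Z)^M$ consist of the configurations with largest gap at most $1/M+\delta_m$. Its $\delta_m$-neighborhood has measure $O(\delta_m^{M-1})$. Choose $m$ with $\delta_m/2\le\rho<\delta_m$, which is large when $\sigma$ is small. There is $\xi\ge1/(4d)$ with $\xi\mathbf x\in G_m$ and $\sigma\xi<\delta_m$. Lemma 7 gives $\xi>\delta_m^{2-M+\eta}$, so $\sigma<(2\rho)^{M-1-\eta}$. Let $\eta\to0$ along a sequence. ■

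## IV. Approximate Tilings

### A. From Precoders to Tilings

Let $\lambda$ be the uniform probability measure on a circle $\mathbb R/R\mathbb Z$, where $R>0$ is arbitrary. For a measurable subset $A$ of the circle, put $D(w)=\lambda(A\triangle(A+w))$. This function is even and subadditive. We call $A$ an *$\varepsilon$-tiling* if

- (T1) the sets $A-x_i$ are pairwise disjoint, and their union has measure at least $1-\varepsilon$;
- (T2) $D(w)\le\varepsilon$ whenever $|w|\le\sigma$.

All our converses rest on the next lemma. Its first step, passing to an entropy minimization under widely spread interference, follows [3].

*Lemma 2:* Let $S$ be uniform on $\{0,\kappa,\dots,(Q-1)\kappa\}$, let $C$ be the corresponding capacity, and put $R=Q\kappa$ and

$$\beta=\log M-C+\frac{d+5\sigma}{R}+\frac{\kappa^2}{24\sigma^2}. \tag{6}$$

Then a $14M\beta$-tiling exists. In particular, an $\varepsilon$-tiling exists for every $\varepsilon>14M\mathcal L$.

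*Proof:* Lemma 5 gives $h(Y)\le\log R+(d+5\sigma)/R$. Hence for some strategy $t$, the variable $Z=S+t(S)$ satisfies

$$h(Z+N)\le\log R+\frac{d+5\sigma}{R}-C.$$

Let $V$ be independent and uniform on $[0,\kappa)$. Then

$$h(Z+V+N)-h(Z+N)=I(V;Z+V+N)\le I(V;V+N)\le\frac{\kappa^2}{24\sigma^2}.$$

Partition $[0,R)$ into the sets $B_i=\bigcup_{s:\,t(s)=x_i}[s,s+\kappa)$, and let

$$u=\frac1M\sum_i1_{B_i+x_i},\qquad v=u*f_N,$$

where $f_N$ is the noise density. Both functions take values in $[0,1]$ and have integral $R/M$. The density of $Z+V+N$ is $(M/R)v$, so its entropy is $\log(R/M)+(M/R)\int v\log(1/v)$. Since $\log(1/v)\ge1-v$, we obtain $\int v(1-v)\le R\beta/M$.

Let $H$ be Gaussian with zero mean and variance $2\sigma^2$. Since $\int v^2=\mathrm E\int u(z)u(z+H)\,dz$,

$$\int u(1-u)+\frac12\,\mathrm E\int\big(u(z)-u(z+H)\big)^2dz=\int v(1-v)\le\frac{R\beta}{M}. \tag{7}$$

Let $A_0=\{u=1\}$, and let $A$ be its image modulo $R$. As $A_0-x_i\subset B_i$, the projection is injective on $A_0$ and the sets $A-x_i$ are disjoint. Outside $A_0$ we have $u\le1-1/M$, and so $u\le Mu(1-u)$. By (7), $R/M-|A_0|\le R\beta$. Thus $1-M\lambda(A)\le M\beta$, which gives (T1).

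Next, $|1_{A_0}(z)-1_{A_0}(z')|\le M^2(u(z)-u(z'))^2$. So (7) gives $\mathrm E\,D(H)\le2M\beta$. For $|w|\le\sigma$, the density of $H$ exceeds $1/(7\sigma)$ on $I=[w/2-\sigma,w/2+\sigma]$. Therefore

$$D(w)\le\frac1{2\sigma}\int_I\big(D(z)+D(w-z)\big)dz=\frac1\sigma\int_ID(z)\,dz\le7\,\mathrm E\,D(H)\le14M\beta,$$

which is (T2). For the last assertion, take $\kappa$ small and then $Q$ large. ■

### B. Dilations and Frequencies

Fix an $\varepsilon$-tiling $A$. For integers $n\ge1$, define

$$F_n(y)=\sum_i1_A(y+nx_i),\qquad\varepsilon_n=\lambda\{F_n\ne1\}.$$

By (T1), $\varepsilon_1\le\varepsilon$. The next lemma is the Frobenius argument of [7]–[10], with the exceptional sets counted.

*Lemma 3:* Let $q$ be prime. Then $F_{qn}\equiv M^{q-1}\pmod q$ outside a set of measure at most $M^{q-1}\varepsilon_n$. If $q\nmid M$, then $\varepsilon_{qn}\le2M^{q-1}\varepsilon_n$.

*Proof:* The shifts $\tau_i$ by $nx_i$ commute, so $\sum_i\tau_i^q\equiv(\sum_i\tau_i)^q\pmod q$. Applying this to $1_A$ gives

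$$F_{qn}(y)\equiv\sum_{i_1,\dots,i_{q-1}}F_n\big(y+n(x_{i_1}+\dots+x_{i_{q-1}})\big)\pmod q.$$

The first assertion follows from the union bound. If $q\nmid M$, it implies $\lambda\{F_{qn}=0\}\le M^{q-1}\varepsilon_n$. The mean of $F_{qn}$ is $M\lambda(A)\le1$, so $\lambda\{F_{qn}\ge2\}\le\lambda\{F_{qn}=0\}$. ■

Put $P(\xi)=\sum_ie(\xi x_i)$.

*Lemma 4:* If $\varepsilon\le1/2$, there is a probability measure $\mu$ on $\mathbb R\setminus\{0\}$ such that, for all integers $J,n\ge1$ and all real $w$,

$$\mu\{\xi:\sigma|\xi|\ge1/J\}\le4MJ\varepsilon, \tag{8}$$

$$\mu\{\xi:\|\xi w\|\ge1/J\}\le4MJ\,D(w), \tag{9}$$

$$\int|P(n\xi)|^2\,d\mu\le4M^3\varepsilon_n. \tag{10}$$

*Proof:* Give each nonzero $\xi\in R^{-1}\mathbb Z$ a mass proportional to $|\widehat{1_A}(\xi)|^2$. Since $1/(2M)\le\lambda(A)\le1/M$, the variance of $1_A$ is at least $1/(4M)$. By Parseval's identity, for real $c_j$ and $w_j$,

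$$\int\Big|\sum_jc_je(\xi w_j)\Big|^2d\mu\le4M\,\mathrm{Var}\Big(\sum_jc_j1_A(\cdot+w_j)\Big).$$

This gives (10), and also $\int|1-e(\xi z)|^2d\mu\le4MD(z)$ for every $z$.

Average the latter inequality over $z\in[-J\sigma,J\sigma]$, where $D(z)\le J\varepsilon$. The average of $|1-e(\xi z)|^2$ is at least one when $\sigma|\xi|\ge1/J$, which proves (8).

For (9), average over $z=w,2w,\dots,Jw$, where $D(z)\le JD(w)$, and use

$$\Big|\sum_{k=1}^Je(k\theta)\Big|\le\frac1{2\|\theta\|}. \tag{11}$$

Again the average is at least one on the set in question. ■

## V. Constellations of Prime Size

### A. The Converse

For prime $M$, the bound of Theorem 1 can be improved by at most a constant factor.

*Theorem 2:* For each prime $M$ there is $c_M>0$ such that, for every $M$-point constellation and every $\sigma>0$,

$$c_M\,\rho(\mathcal X,\sigma)\le\mathcal L(\mathcal X,\sigma)\le5M\rho(\mathcal X,\sigma). \tag{12}$$

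A loss of at least $c_M\rho$ is already caused by an equiprobable, equally spaced interference with $O_M\big((1+d/\sigma)\rho^{-3/2}\big)$ levels.

*Proof:* Write $p=M$ and $K=p^{p-1}$. We first show that every $\varepsilon$-tiling satisfies $\rho\le C_p\varepsilon$, with $C_p$ depending only on $p$. Since $\rho\le1$, we may assume that $\varepsilon$ is sufficiently small in terms of $p$.

By Lemma 3, $F_p\in\{0,p\}$ outside a set of measure at most $K\varepsilon$. There all $p$ terms of $F_p$ agree, so

$$D\big(p(x_i-x_1)\big)\le K\varepsilon,\qquad i=2,\dots,p.$$

Take $J=\lfloor1/(16p^2K\varepsilon)\rfloor$. The set in (8) and the $p-1$ sets in (9) with $w=p(x_i-x_1)$ have total measure at most $1/4$. By (10), $|P(\xi)|^2\le8p^3\varepsilon$ on a set of measure at least $1/2$. All these conditions are even in $\xi$. Hence there are $\xi>0$ and integers $k_1=0,k_2,\dots,k_p$ with

$$\sigma\xi<\frac1J,\qquad\Big|\xi(x_i-x_1)-\frac{k_i}p\Big|<\frac1{pJ},\qquad|P(\xi)|\le\sqrt{8p^3\varepsilon}.$$

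The algebraic integer $\alpha=\sum_ie(k_i/p)$ therefore satisfies $|\alpha|\le\sqrt{8p^3\varepsilon}+2\pi/J$. Its $p-1$ Galois conjugates have modulus at most $p$, and their product is an integer. So either $\alpha=0$ or $|\alpha|\ge p^{2-p}$. For small $\varepsilon$, we must have $\alpha=0$.

The minimal polynomial of $e(1/p)$ is $1+z+\dots+z^{p-1}$. Thus the $k_i$ represent each residue modulo $p$ exactly once. It follows that $g(\xi)\le1/p+2/(pJ)$, and so $\rho\le2/J\le C_p\varepsilon$.

Lemma 2 now gives $\beta\ge\rho/(14pC_p)$ for every $\kappa$ and $Q$. Put $c_M=1/(28pC_p)$. Choose $\kappa$ so that the last term of (6) equals $c_M\rho/2$. Then choose the least $Q$ for which $(d+5\sigma)/R\le c_M\rho/2$. We obtain $\log M-C\ge c_M\rho$, with $Q$ as stated. The upper bound is Theorem 1. ■

### B. Consequences

Call $\mathcal X$ *regular* if it is an affine image of a set of integers with one member in each residue class modulo $M$. Equivalently, $g(\xi)=1/M$ for some $\xi>0$. Arithmetic progressions are regular.

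*Corollary 1:* Let $M$ be prime, and let $\sigma\to0$ with $\mathcal X$ fixed.

- (a) If $\mathcal X$ is regular, then $\mathcal L=\Theta(\sigma)$.
- (b) If $\mathcal X$ is not regular, then $\limsup\mathcal L/\sqrt\sigma>0$.
- (c) For almost every $\mathcal X$, $\mathcal L=\sigma^{1/(M-1)+o(1)}$.

*Proof:* By Theorem 2 it suffices to consider $\rho$. Part (a) follows from (3) and (4), and part (c) from Lemma 1.

For (b), translate and rescale so that $x_1=0$ and $x_2=1$. If all points are rational, then $g$ is continuous and periodic and never equals $1/M$. So $\rho$ is bounded away from zero.

Otherwise some point $\theta\in\mathcal X$ is irrational. Suppose that $\rho=o(\sqrt\sigma)$. Then there is $\xi\ge1/(4d)$ with $\xi=o(\sigma^{-1/2})$ for which every gap is $1/M+o(\sqrt\sigma)$. Thus $\|M\xi\|$ and $\|M\xi\theta\|$ are $o(\sqrt\sigma)$. The integer $k$ nearest to $M\xi$ is positive for small $\sigma$, and it satisfies $k=o(\sigma^{-1/2})$ and $\|k\theta\|=o(\sqrt\sigma)$. Take $\sigma=n^{-2}$, where $n$ runs through the continued fraction denominators of $\theta$. This contradicts the classical inequality $\|k\theta\|>1/(2n)$ for $0<k<n$ [13]. ■

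For example, let $M=3$. The loss is $\Theta(\sigma)$ for $\{0,1,2\}$ and $\{0,1,5\}$, and it is bounded away from zero for $\{0,1,3\}$. For $\{0,1,\sqrt2\}$ it is $\Theta(\sqrt\sigma)$. Here the argument above gives a positive integer $k=O(\rho/\sigma)$ with $\|k\sqrt2\|=O(\rho)$, and the lower bound follows from $\|k\sqrt2\|\ge1/(3k)$. For the upper bound, the first $n$ multiples of $\sqrt2$ are $O(1/n)$-dense modulo one, so we may take $\xi=k+1/3$ with a suitable $0\le k\le\sigma^{-1/2}$.

## VI. Constellations of Composite Size

In this section, implied constants may depend on $\mathcal X$ and on a fixed small $\eta>0$. They do not depend on $\sigma$, $\varepsilon$ or the interference. Each proof is completed by letting $\eta\to0$ along a sequence.

### A. Precoding with Two Moduli

In a tiling by rectangles, the rows can slide, and so can the columns (see, e.g., [10, Example 1.10]). The following precoder tolerates either kind of slip, and is harmed by them only when both occur together.

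*Theorem 3:* Let $M=ab$ with integers $a,b\ge2$, and put

$$W=M-1-\frac{(a-1)(b-1)}{a+b-2}. \tag{13}$$

For almost every constellation, $\mathcal L\le\sigma^{1/W-o(1)}$.

*Proof:* Label the points $x_{ij}$, with $i\in\mathbb Z_a$ and $j\in\mathbb Z_b$. Put $\tau=(b-1)/(a+b-2)$ and $\delta=\sigma^{1/(W+\eta)}$. We seek $\xi,\xi'$ such that, for all $i,j$,

$$\begin{aligned}
\|\xi(x_{ij}-x_{0j})-i/a\|&\le\delta,&\qquad\|\xi(x_{0j}-x_{00})\|&\le\delta^{\tau},\\
\|\xi'(x_{ij}-x_{i0})-j/b\|&\le\delta,&\|\xi'(x_{i0}-x_{00})\|&\le\delta^{1-\tau}.
\end{aligned}\tag{14}$$

Each line imposes nontrivial conditions on $M-1$ linearly independent forms in $\mathbf x$. The sums of the exponents of $\delta$ in the two lines are

$$b(a-1)+\tau(b-1)=a(b-1)+(1-\tau)(a-1)=W.$$

By Lemma 6(b), for almost every $\mathcal X$ and small $\sigma$, there are solutions of size $O(\delta^{1-W-\eta})$. Thus $\sigma(|\xi|+|\xi'|)=O(\delta)$.

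Let $\Phi,\Phi'$ be independent uniform phases. Give $y\in\mathbb R$ the color $c(y)=(c_1(y),c_2(y))\in\mathbb Z_a\times\mathbb Z_b$, where

$$c_1(y)=\lfloor a\{\xi y+\Phi\}\rfloor,\qquad c_2(y)=\lfloor b\{\xi'y+\Phi'\}\rfloor.$$

For fixed $y,y'$ and $i$,

$$\Pr\{c_1(y')\ne c_1(y)+i\}\le a\,\|\xi(y'-y)-i/a\|, \tag{15}$$

and similarly for $c_2$.

Fix an interference value $s$, and put $\alpha_j=c_1(s+x_{0j})$ and $\beta_i=c_2(s+x_{i0})$. By (14) and (15), with probability $1-O(\delta)$,

$$c(s+x_{ij})=(i+\alpha_j,\;j+\beta_i)\quad\text{for all }i,j. \tag{16}$$

The right side is a bijection of $\mathbb Z_a\times\mathbb Z_b$ if the $\alpha_j$ are all equal. It is also a bijection if the $\beta_i$ are all equal. The first condition depends only on $\Phi$ and fails with probability $O(\delta^\tau)$. The second depends only on $\Phi'$ and fails with probability $O(\delta^{1-\tau})$. Hence $s+\mathcal X$ receives all $M$ colors with probability $1-O(\delta)$. By (15), the probability that adding the noise changes the color of any point of $s+\mathcal X$ is also $O(\delta)$.

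Let the message be a uniformly distributed color. The encoder sends an $x$ for which $s+x$ has that color, or an arbitrary point if there is none. The decoder outputs $c(Y)$. Averaged over the phases, the error probability is $O(\delta)$, uniformly in $s$. For each interference distribution we can fix phases that do at least as well. Fano's inequality then gives $C\ge\log M-O(\delta\log(1/\delta))$. ■

Since $W<M-1$, Lemma 1 shows that $\mathcal L/\rho\to0$ for almost every constellation. The lower bound in (12) therefore fails for every composite $M$.

### B. Four-Point Constellations

For $M=4$, (13) gives $W=5/2$. No precoder attains a better exponent.

*Theorem 4:* For almost every four-point constellation, $\mathcal L=\sigma^{2/5+o(1)}$.

*Proof:* Put $n=\sigma^{-1/(5/2-\eta)}$. By Theorem 3 and Lemma 2, it suffices to show that, for small $\sigma$, every $\varepsilon$-tiling $A$ has $n\varepsilon$ bounded below by a positive constant.

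Label the points $x_0,\dots,x_3$, and let

$$u_1=x_0+x_1-x_2-x_3,\quad u_2=x_0+x_2-x_1-x_3,\quad u_3=x_0+x_3-x_1-x_2.$$

For $k=(k_1,k_2,k_3,w)\in\mathbb Z^3\times\mathbb R$, put $\pi(k)=\sum_jk_ju_j+w$. All vectors used below have $k_j=O(n)$ and $w=O(n\sigma)$. We write $\doteq$ for equality at all $y$ outside a set of measure $O(n\varepsilon)$. Such relations are preserved by translating $y$, and we combine only a bounded number of them.

*Step 1: Local relations.* For $j=1,2,3$, define

$$\chi_j(y)=2\big(1_A(y+x_0)+1_A(y+x_j)\big)-1.$$

By (T1), $\chi_j$ takes the values $\pm1$, and $\chi_1\chi_2\chi_3\doteq1$. By (T2), $\chi_j(y+w)\doteq\chi_j(y)$ for $w=O(n\sigma)$.

Let $z_i$ denote the shift of the argument by $x_i$. Put $f=1_A-\frac14$ and $Z_j=z_0+z_j$, so that $\chi_j=2Z_jf$. Consider

$$\Sigma_1=\sum_iz_i,\qquad\Sigma_3=z_0z_1z_2z_3\sum_iz_i^{-1}.$$

The sets $A+x_i$ are disjoint, because $(A+x_i)\cap(A+x_j)$ is a translate of $(A-x_j)\cap(A-x_i)$. This reflection argument is also used in [7], [10]. So both $\Sigma_1f$ and $\Sigma_3f$ vanish outside sets of measure at most $\varepsilon$. Let $\mathcal I$ be the ideal generated by $\Sigma_1,\Sigma_3$ among the Laurent polynomials in the $z_i$. Each fixed member of $\mathcal I$ sends $f$ to a function that vanishes outside a set of measure $O(\varepsilon)$.

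Let $\nabla_j$ be the shift by $u_j$ minus the identity. Direct expansion gives

$$Z_1Z_2Z_3=z_0^2\Sigma_1+\Sigma_3,\qquad z_2z_3\nabla_1=z_0\Sigma_1-Z_2Z_3,$$

with analogous identities for $\nabla_2,\nabla_3$. Hence

$$\nabla_jZ_j\in\mathcal I,\qquad\nabla_j\nabla_{j'}\in\mathcal I\quad(j\ne j'). \tag{17}$$

Telescoping the first relation gives $\chi_j(y+k_ju_j)\doteq\chi_j(y)$. We also have

$$\sum_{i=0}^3\chi_l(y+x_i)=2Z_l\Sigma_1f(y)\doteq0,\qquad l=1,2,3. \tag{18}$$

*Step 2: A product formula.* Reading the indices $1,2,3$ cyclically, put

$$\omega_j(k)=\chi_{j+1}(y)\,\chi_{j+1}(y+k_ju_j).$$

This sign depends only on $y$ and $k_j$, and equals one if $k_j=0$. By Step 1, we also have $\omega_j(k)\doteq\chi_{j+2}(y)\chi_{j+2}(y+k_ju_j)$. With $y'=y+k_1u_1+k_2u_2$,

$$\chi_3(y+\pi(k))\doteq\chi_3(y')\doteq\chi_1(y')\chi_2(y')\doteq\chi_1(y+k_2u_2)\,\chi_2(y+k_1u_1)\doteq\chi_3(y)\,\omega_1(k)\,\omega_2(k).$$

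By symmetry,

$$\chi_l(y+\pi(k))\doteq\chi_l(y)\prod_{j\ne l}\omega_j(k). \tag{19}$$

We draw two consequences. First, suppose that $\pi(k)=0$. Given $k'$, let $k''=(k_1',0,0,0)$. Apply (19) with $l=2$ to $k$, and to the vectors $k+k''$ and $k''$, which have the same image under $\pi$. This gives

$$\omega_1(k)\omega_3(k)\doteq1,\qquad\omega_1(k+k')\,\omega_3(k)\doteq\omega_1(k').$$

So $\omega_1(k+k')\doteq\omega_1(k)\omega_1(k')$. Applying this twice, and using symmetry,

$$\omega_j(k'+2k)\doteq\omega_j(k')\qquad\text{whenever }\pi(k)=0. \tag{20}$$

Second, let $\{j,j',l\}=\{1,2,3\}$, and suppose that $k_j$ and $k'_{j'}$ are $O(\sqrt n)$. The mixed difference of $\chi_l$ with steps $k_ju_j$ and $k'_{j'}u_{j'}$ is a signed sum of $O(n)$ translates of $\nabla_j\nabla_{j'}\chi_l$. By (17), it is $\doteq0$. Evaluating it with (19) gives

$$\big(\omega_j(k)-1\big)\big(\omega_{j'}(k')-1\big)\doteq0. \tag{21}$$

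*Step 3: Three representations of each point.* Fix $i\in\{0,1,2,3\}$ and $\{j,j',l\}=\{1,2,3\}$. Apply Lemma 6(a) to $\Theta=(u_j/u_l,\,u_{j'}/u_l)$, with $\delta=1/n$, $(v_1,v_2)=(\frac12,1)$, $w_1=\frac32-\eta$, and target $x_i/(2u_l)$. Note that $n^{-3/2+\eta}=n\sigma$. Choose the $l$th coordinate by rounding to the nearest integer. For almost every $\mathcal X$ and small $\sigma$, we obtain a vector $k^{ij}$ of the permitted size with

$$\pi(k^{ij})=x_i/2,\qquad k^{ij}_j=O(\sqrt n).$$

Since $\pi(k^{i1}-k^{ij})=0$, relations (19) and (20) give

$$\chi_l(y+x_i)\doteq\chi_l(y)\prod_{j\ne l}\omega_j(2k^{i1})\doteq\chi_l(y)\prod_{j\ne l}\omega_j(2k^{ij}) \tag{22}$$

for every $i$ and $l$.

If $n\varepsilon$ is sufficiently small, there is a point $y$ at which (18) and (22) hold, together with (21) for all pairs $k=2k^{ij}$, $k'=2k^{i'j'}$ with $j\ne j'$. By (21), at most one index $j$ has $\omega_j(2k^{ij})=-1$ for some $i$. Let $l$ be that index, or any index if there is none. Then (22) gives $\chi_l(y+x_i)=\chi_l(y)$ for all four $i$. The sum in (18) is therefore $\pm4$, a contradiction. ■

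### C. A Converse for Every Size

*Theorem 5:* Let $M\ge3$, let $q$ be the least prime not dividing $M$, and put $B=\log_q(2M^{q-1})$. For almost every constellation,

$$\mathcal L\ge\sigma^{\frac{2B}{2B+M-2}+o(1)}. \tag{23}$$

*Proof:* Take $\eta<1/4$, and let $\ell$ be a large power of $q$. Let $G$ be the set of $\theta\in(\mathbb R/\mathbb Z)^M$ such that each $i$ has a partner $j\ne i$ with $\|M(\theta_i-\theta_j)\|<1/\ell$. Put

$$G_m=\{\theta:\ell^k\theta\in G\text{ for }0\le k<m\}.$$

We first bound the measure of the $\ell^{-m}$-neighborhood of $G_m$. For uniform $\theta$, the base-$\ell$ digits of the numbers $\{M\theta_i\}$ are independent and uniform. If $\theta$ is in the neighborhood, then at each of the first $m$ positions every $i$ has a partner whose digit differs from its own by at most $2M+1$ modulo $\ell$. A graph on $M$ vertices with no isolated vertex contains a forest with at least $M/2$ edges. A union bound over forests shows that each position passes this test with probability at most $C_M\ell^{-M/2}$, where $C_M$ depends only on $M$. Fix $\ell$ with $\ell^\eta\ge C_M$. The neighborhood then has measure at most $\ell^{-m(M/2-\eta)}$.

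Next, let $\mathcal N=\{1+rM:0\le r<M\ell\}$. Suppose that $\theta\notin G$, and let $i$ have no partner. By (11), for each $j\ne i$ the average of $e(n(\theta_j-\theta_i))$ over $n\in\mathcal N$ has modulus at most $1/(2M)$. Hence $|\sum_je(n\theta_j)|\ge1/2$ for some $n\in\mathcal N$.

Consider an $\varepsilon$-tiling with $\varepsilon$ small. The members of $\mathcal N$ are coprime to $M$, so Lemma 3 gives $\varepsilon_{n\ell^k}=O(\ell^{kB}\varepsilon)$ for $n\in\mathcal N$. By (10),

$$\mu\{\xi:\xi\mathbf x\notin G_m\}\le4\sum_{k<m}\sum_{n\in\mathcal N}\int|P(n\ell^k\xi)|^2d\mu=O(\ell^{mB}\varepsilon).$$

Choose $m$ with $\ell^{mB}=\Theta(1/\varepsilon)$ so that this is at most $1/4$. Use also (8) with $J=\lfloor1/(16M\varepsilon)\rfloor$ and (10) with $n=1$. We find $\xi>0$ with

$$\xi\mathbf x\in G_m,\qquad\sigma\xi=O(\varepsilon),\qquad|P(\xi)|\le1.$$

Since $P(0)=M$, the last condition bounds $\xi$ away from zero. For almost every $\mathbf x$, Lemma 7 gives $\xi>\ell^{m(M/2-1-2\eta)}$. Therefore

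$$\sigma=O\big(\varepsilon^{1+(M/2-1-2\eta)/B}\big).$$

For $\sigma\le1$, this bound also holds trivially when $\varepsilon$ is not small. Lemma 2 now gives (23). ■

The product of the primes below $q$ divides $M$, so Chebyshev's estimate gives $q=O(\log M)$. The exponent in (23) is thus $O((\log M)^2/M)$. For odd $M$, it is $O((\log M)/M)$.

## VII. Conclusion

Without noise, almost every constellation shares the immunity to interference that [4] established for arithmetic progressions. Weak noise separates the two. An arithmetic progression loses $O(\sigma)$, while almost every constellation with $M\ge3$ loses at least $\sigma^{\gamma}$ for some $\gamma<1$ and all small $\sigma$.

For prime $M$, we determined the loss up to constant factors at every noise level, and a single modulus achieves this order. For composite $M$ and almost every constellation, two moduli improve on the exponent $1/(M-1)$, and for $M=4$ they give the best exponent. The exact exponent for composite $M\ge6$, including its existence, is left open. For $M=6$, Theorem 3 achieves $3/13$.

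## Appendix I
## An Entropy Bound

The following bound is due to McKellips [14]. We include a proof.

*Lemma 5:* Let $U$ take values in an interval $I$ of length $a>0$, and let $N'$ be independent and Gaussian with zero mean and variance $s^2$. Then $h(U+N')\le\log(a+\sqrt{2\pi e}\,s)$.

*Proof:* Put $Z=U+N'$ and $p=\Pr\{Z\notin I\}$. Condition on $U$ and on the side on which $Z$ leaves $I$. The distance from $Z$ to $I$ then has density proportional to $\exp(-(z+c)^2/2s^2)$ on $z>0$, for some $c\ge0$. Its ratio to the half-normal density is nonincreasing, so its second moment is at most $s^2$.

Outside $I$, the map from $Z$ to its signed distance from $I$ is injective and preserves length. Hence $h(Z\mid Z\notin I)\le\log(\sqrt{2\pi e}\,s)$. By concavity of the logarithm,

$$h(Z)\le(1-p)\log\frac a{1-p}+p\log\frac{\sqrt{2\pi e}\,s}{p}\le\log(a+\sqrt{2\pi e}\,s).\qquad■$$

## Appendix II
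## Metric Diophantine Estimates

Both lemmas are Borel–Cantelli estimates of a standard kind (cf. [13]).

*Lemma 6:* Let $w_1,\dots,w_r>0$.

- (a) Let $v_1,\dots,v_s>0$ with $\sum v_j>\sum w_i$. For almost every real $r\times s$ matrix $\Theta$, the following holds for all small $\delta$. For every $\alpha\in\mathbb R^r$ there is $k\in\mathbb Z^s$ with $|k_j|\le(2/\delta)^{v_j}$ and $\|(\Theta k)_i-\alpha_i\|\le\delta^{w_i}$ for all $i,j$.
- (b) Let $w_1=1$, $W=\sum w_i$ and $\eta>0$. For almost every $y\in\mathbb R^r$, all small $\delta$, and every $\alpha\in[0,1]^r$, there is a real $\xi$ with $|\xi|=O(\delta^{1-W-\eta})$ and $\|\xi y_i-\alpha_i\|\le\delta^{w_i}$ for all $i$.

*Proof:* For (a), it suffices to treat $\delta=2^{-m}$ with the bound $|k_j|\le\delta^{-v_j}$. Put $\delta_i=\delta^{w_i}\le1/2$ and

$$\psi(\theta)=\prod_i\delta_i^{-1}\max(0,\,1-\|\theta_i\|/\delta_i).$$

The Fourier coefficients of $\psi$ are nonnegative, $\hat\psi(0)=1$, and their sum is $\psi(0)=\delta^{-\sum w_i}$.

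Let $k',k''$ be independent and uniform on the integer points of $\prod_j[0,\delta^{-v_j}]$. For $\nu\in\mathbb Z^r$, put $\varphi_\nu(\Theta)=|\mathrm E\,e(\nu\cdot\Theta k')|^2$. For every $\alpha$,

$$\mathrm E\,\psi\big(\Theta(k'-k'')-\alpha\big)\ge1-\sum_{\nu\ne0}\hat\psi(\nu)\varphi_\nu(\Theta).$$

If the sum is less than one, a suitable $k$ exists for every $\alpha$.

Let $\Theta$ be uniform modulo one. For $\nu\ne0$, the vector $\Theta^{\mathsf T}\nu$ is uniform modulo one, so the mean of $\varphi_\nu$ is $\Pr\{k'=k''\}\le\delta^{\sum v_j}$. By Markov's inequality, the sum is at least one with probability at most $\delta^{\sum v_j-\sum w_i}$. This is summable in $m$, which proves (a).

For (b), take $\xi=(k+\alpha_1)/y_1$ with $k$ an integer, so that the first condition holds exactly. If $r=1$, take $k=0$. Otherwise apply (a) to the column $(y_i/y_1)_{i\ge2}$, with targets $\alpha_i-\alpha_1y_i/y_1$ and $v_1=W-1+\eta$. ■

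*Lemma 7:* Let $\ell\ge2$, $w>0$ and $\delta_m=\ell^{-m}$. Suppose that the $\delta_m$-neighborhood of $G_m\subset(\mathbb R/\mathbb Z)^M$, in the maximum norm, has measure $O(\delta_m^w)$. Then for almost every $\mathbf x\in\mathbb R^M$ and all $\kappa,\eta>0$, the following holds for all large $m$: if $\xi\ge\kappa$ and $\xi\mathbf x\in G_m$, then $\xi>\delta_m^{1-w+\eta}$.

*Proof:* It suffices to treat countably many pairs $\kappa,\eta$ with $\eta<w$, and to take $\mathbf x$ uniform on $[-n,n]^M$ for an integer $n$. For $\xi\ge\kappa$, the density of $\xi\mathbf x$ modulo one is bounded uniformly in $\xi$.

Cover $[\kappa,\delta_m^{1-w+\eta}]$ by a grid of spacing $\delta_m/n$, which has $O(\delta_m^{\eta-w})$ points. If $\xi\mathbf x\in G_m$ for some $\xi$ in this interval, then $\xi'\mathbf x$ lies in the $\delta_m$-neighborhood of $G_m$ for some grid point $\xi'$. This has probability $O(\delta_m^\eta)$, which is summable in $m$. ■
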